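# Following a straight path in three dimensions with a single monotonic score function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether one scalar sensor score can steer a vehicle onto a path in three dimensions. Clark, Hariprasad and Poonawala showed that in the plane it suffices for the score to vanish on the path and to decrease under turning and lateral displacement. We keep their steering law and their conditions, and let the vehicle pause and roll about its heading on an open-loop schedule. The path is straight, the environment is uniform along it, and our guarantees are local. We give one explicit schedule under which the vehicle converges to the path for every twice continuously differentiable score that meets the conditions at all roll angles, and for all gains. No condition is placed on how the score responds to motion out of the steering plane. If this cross-talk is bounded by an angle $\chi$, the optimal worst-case contraction factor per roll over open-loop schedules is $\tan(\chi/2)$. Rolls chosen by coin flips give a probabilistic guarantee whose constants use only first-derivative bounds on the score. In contrast, steady rolling fails at every rate and every gain for a simple linear score.

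## I. Introduction

Vehicles that move through ducts, shafts or tissue often have to follow a path without knowing where they are relative to it. Standard three-dimensional controllers need that information. Guiding vector fields describe the path by two functions of position [2], and needle-steering controllers locate the needle in images [3].

For planar robots, Clark, Hariprasad and Poonawala [1] avoid state estimation. They reduce each measurement to one number, the score, and turn at a rate proportional to it. They prove local convergence to a straight path when the score is monotonic in the two path coordinates and the gains are suitable. They leave three dimensions for future work.

In three dimensions the path error has four components. The obvious remedy is a second score and a second steering axis. However, each score may respond to errors in the other channel, and monotonicity does not limit this cross-talk. Section V gives two monotonic scores that are unstable together at every common gain.

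We ask instead whether the original single score is already enough. Scalar signals are known to guide vehicles to a source in space [4], and to guide helical swimmers up a concentration gradient [5]. In those problems the signal is a field whose value measures progress. A monotonic score gives no such measure: at each roll angle it vanishes on a three-dimensional set of path errors.

The closest mathematical setting is the Kaczmarz method with a mismatched adjoint, which composes oblique projections. Lorenz, Rose and Schöpfer [6] give conditions for its convergence that hold when the mismatch is small. Our vehicle performs approximate oblique projections in the cross-section of the path, and their unknown obliqueness may be arbitrarily close to $90^\circ$.

*Contributions.* We consider a straight path in an environment that is uniform along it, and a vehicle that pauses to roll. The main result is that one fixed roll schedule gives local convergence for every $C^2$ monotonic score and all gains (Theorem 3). The vehicle estimates nothing and need not know its roll angle. For $C^1$ scores with bounded cross-talk, we find the optimal local rate per roll of open-loop schedules (Theorem 1). The construction adapts the classical Chebyshev choice of step sizes [7] to roll angles. We also give a randomized schedule whose guarantee is uniform over scores with given first-derivative bounds (Theorem 2).

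## II. Path-Following Problem

The vehicle has position $p\in\mathbb R^3$ and a right-handed orthonormal frame $(\mathbf e_1,\mathbf e_2,\mathbf e_3)$ pointing forward, left and up. Its inputs are the speed $v$, the turn rate $\omega$ and the roll rate $r$:
$$\dot p=v\mathbf e_1,\qquad \dot{\mathbf e}_1=\omega\mathbf e_2,\qquad \dot{\mathbf e}_2=-\omega\mathbf e_1+r\mathbf e_3,\qquad \dot{\mathbf e}_3=-r\mathbf e_2 .$$
When $r=0$ it is a unicycle confined to the *steering plane* through $p$ normal to $\mathbf e_3$. Some rolling is therefore necessary.

The path is a line with unit tangent $\mathbf u$. If $\mathbf e_1\cdot\mathbf u>0$, the path can be written uniquely as
$$\{\,p+x\mathbf e_1-(d+\theta x)\mathbf e_2-(h+qx)\mathbf e_3:\ x\in\mathbb R\,\}.$$
Thus $d,\theta$ are the offset and slope in the steering plane, and $h,q$ are the offset and slope out of it. When $h=q=0$, the pair $(\theta,d)$ agrees to first order with the coordinates of [1]. We write $z=(\theta,d,q,h)$, with Euclidean norm $|z|$.

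The *roll angle* $\varphi$ is the polar angle about $\mathbf u$ of the projection of $\mathbf e_3$ onto $\mathbf u^\perp$. The pair $(z,\varphi)$ determines the pose up to translation along the path.

A point fixed in space has body coordinates satisfying $\dot x=-v+\omega y_1$, $\dot y_1=-\omega x+ry_2$ and $\dot y_2=-ry_1$. Substituting $y_1=-d-\theta x$ and $y_2=-h-qx$ gives
$$\begin{aligned}\dot\theta&=\omega(1+\theta^2)+rq,&\qquad \dot d&=\theta(v+\omega d)+rh,\\ \dot q&=\omega\theta q-r\theta,& \dot h&=q(v+\omega d)-rd.\end{aligned}\tag{1}$$

The **path-following problem** is to keep $z$ small and drive it to zero with $v>0$. The vehicle then advances along the path.

## III. Sensor-Driven Path-Following Control

### A. Score Functions

As in [1], an unknown sensor map $H$ sends the pose to a measurement, and a sensor-based score function $\tilde F$ sends the measurement to a real number. Also as in [1], the measurement does not depend on the distance along the path. The state-based score is then a function $F=\tilde F\circ H$ of $(z,\varphi)$. We assume that it is $C^1$ for $|z|\le R_0$ and all $\varphi$.

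### B. Kinematic Control Law

We use the law of [1] without change:
$$\omega=\gamma F,\qquad v=\beta e^{-\alpha F^2}.\tag{2}$$
The *gains* are any numbers $\alpha\ge0$ and $\beta,\gamma>0$.

**Definition 1.** A *schedule* is a sequence $(\tau_j,\Delta_j)_{j\ge0}$ chosen in advance. On *leg* $j$ the vehicle applies (2) with $r=0$ for a time $\tau_j>0$. It then stops and rolls through the *step* $\Delta_j$. Time spent rolling is not counted.

The angle $\varphi$ is constant on each leg. By (1), a roll through $\Delta$ acts on both $(\theta,q)$ and $(d,h)$ by
$$(x,y)\mapsto(x\cos\Delta+y\sin\Delta,\ -x\sin\Delta+y\cos\Delta).\tag{3}$$
The new roll angle is smooth in $(z,\varphi,\Delta)$ and equals $\varphi+\Delta$ at $z=0$. Hence it is $\varphi+\Delta+O(|z|)$.

### C. Conditions on the Score

**Definition 2.** The score is *monotonic* if, for every $\varphi$,
$$F(0,\varphi)=0,\qquad F_\theta(0,\varphi)<0,\qquad F_d(0,\varphi)<0.\tag{4}$$
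Its *cross-talk* is $c(\varphi)=F_h(0,\varphi)/F_d(0,\varphi)$. Its *cross-talk angle* is $\arctan\max_\varphi|c(\varphi)|$, which is always less than $\pi/2$.

These are the three conditions of [1], imposed on the path at each roll angle. They say nothing about $F_q$ or $F_h$.

**Definition 3.** For a given score and gains, a schedule *achieves rate* $\rho$ if there are $C,\delta>0$ such that $|z(t)|\le C\rho^j|z(0)|$ throughout leg $j$, for all $j$, all $|z(0)|\le\delta$ and all $\varphi(0)$.

## IV. Closed-Loop Analysis

The idea behind the proofs is as follows. During a long leg the vehicle settles near $d=-ch$. By (3), the next roll then multiplies $h$ by approximately
$$\mu(c,\Delta)=\cos\Delta+c\sin\Delta .$$
This factor may exceed one. However, if the same roll angle is left once in each direction, the two factors multiply to
$$\mu(c,\Delta)\,\mu(c,-\Delta)=1-(1+c^2)\sin^2\Delta.\tag{5}$$
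For small nonzero steps this is a contraction, whatever the sign of $c$.

### A. One Leg and One Roll

A long leg also turns a small slope $q$ into a large offset. To account for this we use, for $\tau\ge1$, the norm
$$\|z\|_\tau=|h|+\tau^2|q|+\tau^{-1}(|\theta|+|d|).$$
It satisfies $|z|\le\tau\|z\|_\tau$ and $\|z\|_\tau\le2\tau^2|z|$.

When discussing one leg, we write $(z,\varphi)$ for its initial state, $z(t)$ for the state during the leg, and $(z^+,\varphi^+)$ for the state after the roll. In one-leg estimates, $C$ denotes a constant independent of $\tau,\Delta,z$ and $\varphi$.

**Lemma 1.** *Fix a monotonic score and gains. There are a constant $C_0$ and radii $\delta(\tau)>0$ such that, for a leg of duration $\tau\ge1$ with $\|z\|_\tau\le\delta(\tau)$ and any step $\Delta$,*
$$\|z^+\|_\tau\le\big(|\mu(c(\varphi),\Delta)|+C_0/\tau\big)\|z\|_\tau,\tag{6}$$
$$\max_{0\le t\le\tau}|z(t)|+|\varphi^+-\varphi-\Delta|\le C_0\tau^2\|z\|_\tau.\tag{7}$$
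*If $F$ is $C^2$, one can take $\delta(\tau)=\tau^{-9}/C_0$.*

*Proof.* Write the linear part of $F$ at the angle $\varphi$ as $-a\theta-a_1q-b(d+ch)$, where $a,b>0$. The linearized leg $\dot z=Az$ is
$$\dot\theta=-\gamma\big(a\theta+a_1q+b(d+ch)\big),\quad \dot d=\beta\theta,\quad \dot q=0,\quad \dot h=\beta q .$$
Put $\ell=(ac-a_1)/b$, $w_1=\theta+cq$ and $w_2=d+ch-\ell q$. Then
$$\dot w_1=-\gamma(aw_1+bw_2),\qquad \dot w_2=\beta w_1.$$
This system is Hurwitz and depends continuously on $\varphi$. By compactness, $|w(t)|\le Ce^{-\nu t}|z|$ for some $\nu>0$ independent of $\varphi$. In particular $\|e^{At}\|\le C_1\tau$ on $[0,\tau]$ for a constant $C_1\ge1$.

For the linearized leg, (3) gives
$$\begin{aligned}q^+&=\mu q-w_1(\tau)\sin\Delta,\\ h^+&=\mu\,(h+\beta\tau q)-(\ell q+w_2(\tau))\sin\Delta,\\ |\theta^+|+|d^+|&\le C\big(|h|+\tau|q|+|w(\tau)|\big).\end{aligned}$$
Therefore
$$\|z^+\|_\tau\le|\mu|\,(|h|+\tau^2|q|)+C\big(|h|/\tau+\tau|q|+\tau^2e^{-\nu\tau}|z|\big).\tag{8}$$
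Since $\tau^4e^{-\nu\tau}$ is bounded, the last term is at most $C\|z\|_\tau/\tau$.

The true vector field differs from $Az$ by at most $\varepsilon(|z|)|z|$. Here $\varepsilon$ is nondecreasing, independent of $\varphi$, and tends to zero at zero. If $F$ is $C^2$ we may take $\varepsilon(s)=Cs$. Choose $\delta(\tau)$ so that
$$2C_1\tau^2\delta(\tau)\le R_0,\qquad \varepsilon\big(2C_1\tau^2\delta(\tau)\big)\le\frac{\tau^{-7}}{4C_1}.$$
In the $C^2$ case a small multiple of $\tau^{-9}$ will do.

As long as $|z(t)|\le2C_1\tau|z|$, variation of constants gives
$$|z(t)-e^{At}z|\le\tfrac12C_1\tau^{-4}|z|.$$
The assumed bound therefore persists on $[0,\tau]$, and (7) follows. The roll preserves $|\cdot|$, so the nonlinear terms add at most $C_1\|z\|_\tau/\tau$ to (8). This proves (6). ∎

### B. Periodic Schedules and the Optimal Rate

Let $\Delta=2\pi k/M$ with $k$ coprime to $M$. A *sweep* with step $\Delta$ consists of $M$ legs, each followed by a roll through $\Delta$. The *nominal* roll angles are those obtained by adding the steps exactly. A sweep that starts at $\varphi_0$ visits each nominal angle $\varphi_0+2\pi n/M$ once and returns to $\varphi_0$.

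**Lemma 2.** *Fix a monotonic score and gains. Repeat periodically $N$ sweeps with the same $M$ and with steps $\Delta_1,\dots,\Delta_N$, all legs having duration $\tau$. Let*
$$P(c)=\prod_{j=1}^N\mu(c,\Delta_j).$$
*If $0<\rho<1$ and $\max_\varphi|P(c(\varphi))|<\rho^N$, the schedule achieves rate $\rho$ for all sufficiently large $\tau$.*

*Proof.* Choose $\epsilon>0$ such that $\prod_j(|\mu(c(\varphi),\Delta_j)|+2\epsilon)\le\rho^N$ for every $\varphi$. Fix $\tau\ge\max(1,C_0/\epsilon)$.

Suppose a period starts at the angle $\varphi_0$ with $\|z\|_\tau$ below a small threshold, independent of $\varphi_0$. Then Lemma 1 applies to all $NM$ legs. By (7) and uniform continuity, $c$ stays within $\epsilon$ of its value at the nominal angle. By (6), the period multiplies $\|z\|_\tau$ by at most
$$\prod_{n=0}^{M-1}\prod_{j=1}^N\Big(\big|\mu\big(c(\varphi_0+2\pi n/M),\Delta_j\big)\big|+2\epsilon\Big)\le\rho^{NM}.$$
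The next period also starts below the threshold, so the estimate iterates. Growth within a period is bounded by (6) and (7). ∎

**Remark 1.** Suppose the cross-talk angle is at most $\chi$. By (5), it suffices to alternate one full turn to the left and one to the right, each in $M\ge3$ equal steps, provided that $\sin(2\pi/M)<\sqrt2\cos\chi$ and the legs are long enough.

To optimize the steps, fix $\chi\in(0,\pi/2)$ and set
$$K=\tan\chi,\qquad\rho_*=\tan(\chi/2).$$
Let $T_N$ be the Chebyshev polynomial of degree $N$. The first part of the next lemma is a classical inequality of Bernstein.

**Lemma 3.**

1. *Every polynomial $Q$ of degree at most $N$ satisfies $|Q(i)|\le\rho_*^{-N}\max_{[-K,K]}|Q|$.*
2. *For every $\rho>\rho_*$ there are sweeps as in Lemma 2 with $\max_{[-K,K]}|P|<\rho^N$.*

*Proof.* The map $\zeta\mapsto\frac K2(\zeta+\zeta^{-1})$ sends the unit circle onto $[-K,K]$ and sends $\zeta_*=-i\rho_*$ to $i$. Part 1 is the maximum principle for the polynomial $\zeta^NQ(\frac K2(\zeta+\zeta^{-1}))$.

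For part 2, take $N$ even. Choose $\Delta_j\in(0,\pi)$ so that the numbers $-\cot\Delta_j$ are the zeros of $T_N(c/K)$. Then $P$ is a multiple of $T_N(c/K)$, and $|P(i)|=1$ because $\mu(i,\Delta)=e^{i\Delta}$. Also
$$|T_N(i/K)|=\tfrac12|\zeta_*^N+\zeta_*^{-N}|\ge\tfrac12\rho_*^{-N}.$$
Hence $\max_{[-K,K]}|P|\le2\rho_*^N<\rho^N$ for large $N$. The strict inequality survives rounding the steps to nonzero multiples of $2\pi/M$ for a large prime $M$. ∎

The point $c=i$ also gives a lower bound, even when the legs are too short for the vehicle to settle. Consider the monotonic scores
$$F_c=-(\theta+cq)-(d+ch),\qquad c\in[-K,K].$$
For a given schedule and gains, let $\Phi_j(c)$ be the derivative at $z=0$ of the map from $z(0)$ to the state at the start of leg $j$. If the schedule achieves rate $\rho$ for $F_c$, then $c$ belongs to
$$G=\{c\in[-K,K]:\ \sup_j\rho^{-j}\|\Phi_j(c)\|<\infty\}.$$

**Lemma 4.** *For every schedule, all gains and $0<\rho<\rho_*$, the Lebesgue measure of $G$ satisfies*
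$$|G|\le2K\,\frac{4\rho\rho_*}{(\rho+\rho_*)^2}<2K.$$

*Proof.* In the linearized leg, $(q,h)$ evolves independently of $c$. It forces $(\theta,d)$ through a term proportional to $c$. The transition matrix of a leg is therefore affine in $c$, and the entries of $\Phi_j(c)$ are real polynomials of degree at most $j$.

Now set $c=i$ and $z_*=(0,-i,0,1)$. This vector is an equilibrium of every linearized leg, and (3) multiplies it by $e^{i\Delta}$. The last component of $\Phi_j(i)z_*$ thus has modulus one. So some entry of $\Phi_j(i)$ has modulus at least $1/2$.

We use the Remez inequality [8]. It states that for a real polynomial $Q$ of degree at most $j$ and a measurable set $E\subset[-K,K]$ of positive measure,
$$\max_{[-K,K]}|Q|\le T_j\big(4K/|E|-1\big)\sup_E|Q|.$$
The closed sets $G_n=\{c\in[-K,K]:\|\Phi_j(c)\|\le n\rho^j\text{ for all }j\}$ increase to $G$. Suppose $|G_n|>0$, and put $x=4K/|G_n|-1\ge1$. Lemma 3 and the bound $T_j(x)\le(x+\sqrt{x^2-1})^j$ give
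$$\tfrac12\le n\Big[\frac{\rho}{\rho_*}\big(x+\sqrt{x^2-1}\big)\Big]^j\quad\text{for all }j.$$
The bracket must be at least one, so $x\ge\frac12(\rho_*/\rho+\rho/\rho_*)$. This is the stated bound for $|G_n|$. Let $n\to\infty$. ∎

**Theorem 1.** *Let $0<\chi<\pi/2$.*

1. *If $\tan(\chi/2)<\rho<1$, there is a periodic sequence of steps with the following property. For every monotonic score with cross-talk angle at most $\chi$ and all gains, it achieves rate $\rho$ for all sufficiently large constant leg durations.*
2. *If $0<\rho<\tan(\chi/2)$, no sequence of steps has this property. Moreover, for any gains and any schedule, rate $\rho$ fails for some $F_c$ with $|c|\le\tan\chi$.*

*Proof.* Part 1 follows from Lemmas 2 and 3. The last assertion follows from Lemma 4.

Suppose a sequence of steps had the property for some $\rho<\rho_*$. Fix the gains, and let $G^{(\tau)}$ be the set $G$ for the leg duration $\tau\in\mathbb N$. Every $c\in[-K,K]$ would lie in $G^{(\tau)}$ for all large $\tau$. Fatou's lemma would give $|G^{(\tau)}|\to2K$, contradicting Lemma 4. ∎

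### C. Random Rolls

The neighborhood obtained in Theorem 1 depends on how quickly the gradient of $F$ varies, which may be hard to bound for a learned score. Random rolls remove this dependence.

For $0<m\le L$, let $\mathcal F$ be the class of scores with $F(0,\varphi)=0$ and
$$F_\theta\le-m,\qquad F_d\le-m,\qquad|\nabla_zF|\le L$$
for $|z|\le R_0$ and all $\varphi$. In this subsection, constants depend only on $m,L,R_0$ and the gains.

**Lemma 5.** *There are $C_2\ge1$, $\nu>0$ and radii $\delta'(\tau)>0$ with the following property. For every $F\in\mathcal F$, a leg of duration $\tau\ge1$ with $|z|\le\delta'(\tau)$ satisfies $|z(t)|\le C_2\tau|z|$. Moreover, with $\sigma=e^{-\nu\tau}|z|$,*
$$\begin{aligned}|q(\tau)|&\le|q|+\sigma,&\quad|\theta(\tau)|&\le C_2(|q|+\sigma),\\ |h(\tau)|&\le|h|+\beta\tau|q|+\sigma,&|d(\tau)|&\le C_2(|h|+\tau|q|+\sigma).\end{aligned}$$

*Proof.* We work in a small ball about $z=0$, the same for all $F\in\mathcal F$. Since $|F|\le L|z|$, equations (1) and (2) give
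$$\dot\theta=\gamma F,\qquad\dot d=\beta\theta,\qquad\dot q=0,\qquad\dot h=\beta q$$
up to errors $O(|z|^3)$.

Let $f(d,h)=F(0,d,0,h,\varphi)$. For small $h$, the function $f(\cdot,h)$ has a unique zero $D(h)$, with $D(0)=0$ and $|D'|\le L/m$. Define
$$y=d-D(h),\qquad U=-\int_{D(h)}^df(s,h)\,ds .$$
Then $my^2/2\le U\le Ly^2/2$, $U_d=-f$ and $|U_h|\le L|y|$. By the mean value theorem, $f=-\hat by$ and $F=f-\hat a\theta+O(|q|)$, with state-dependent $\hat a,\hat b\in[m,L]$.

Put $W=\frac\beta2\theta^2+\gamma U+\eta y\theta$ and $g=|q|+|z|^3$. The terms in $f\theta$ cancel, and
$$\dot W=-\beta(\gamma\hat a-\eta)\theta^2-\eta\gamma(\hat by^2+\hat ay\theta)+O\big((|y|+|\theta|)g\big).$$
For a small fixed $\eta>0$, the function $W$ is comparable to $y^2+\theta^2$, and $\dot W\le-2\nu W+Cg^2$ for some $\nu>0$.

We now write $z,q,h$ for initial values again, and let $Z=\max_{s\le t}|z(s)|$. Integration gives
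$$\begin{aligned}|q(t)|&\le|q|+C\tau Z^3,\\ |h(t)|&\le|h|+\beta\tau|q|+C\tau^2Z^3,\\ |y(t)|+|\theta(t)|&\le C\big(e^{-\nu t}|z|+|q|+\tau Z^3\big).\end{aligned}$$
Also $|d(t)|\le|y(t)|+(L/m)|h(t)|$. Hence $Z\le C\tau|z|+C\tau^2Z^3$. For small $\delta'(\tau)$, continuity gives $Z\le2C\tau|z|$ on the whole leg, and the solution stays in the ball. Shrinking $\delta'(\tau)$ further makes each cubic term at most $\sigma$. ∎

**Theorem 2.** *Given $m,L,R_0$ and the gains, there are $\Delta$, $\tau$, $C$ and $\rho<1$ with the following property. Let all legs have duration $\tau$, and let the steps be $\pm\Delta$ with independent fair signs. For every $F\in\mathcal F$ and every initial state, with probability at least $1-C|z(0)|$ we have $|z(t)|\le R_0\rho^j$ throughout leg $j$ for all $j$.*

*Proof.* Let $\Delta=\arctan(1/C_2)$. For real $x$ and $y$, the mean of $|x+y|$ and $|x-y|$ is $\max(|x|,|y|)$. By (3) and Lemma 5,
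$$\begin{aligned}\mathbb E|q^+|&=\max\big(|q(\tau)|\cos\Delta,\ |\theta(\tau)|\sin\Delta\big)\le|q|\cos\Delta+\sigma,\\ \mathbb E|h^+|&=\max\big(|h(\tau)|\cos\Delta,\ |d(\tau)|\sin\Delta\big)\le|h|\cos\Delta+C(\tau|q|+\sigma).\end{aligned}$$
Also $|\theta^+|+|d^+|\le C(|h|+\tau|q|+\sigma)$. As in (8), it follows that
$$\mathbb E\|z^+\|_\tau\le(\cos\Delta+C/\tau)\|z\|_\tau.$$
Fix $\tau$ so that $\rho=\cos\Delta+C/\tau<1$. Then fix $\delta>0$ with $\tau\delta\le\delta'(\tau)$ and $C_2\tau^2\delta\le R_0$.

We finish with a standard argument from stochastic stability [9]. Let $z_j$ be the state at the start of leg $j$. The process $\rho^{-j}\|z_j\|_\tau$, stopped when it first exceeds $\delta$, is a nonnegative supermartingale. By the maximal inequality, it exceeds $\delta$ with probability at most $\|z(0)\|_\tau/\delta$. On the complementary event, Lemma 5 gives $|z(t)|\le C_2\tau^2\delta\rho^j\le R_0\rho^j$ on leg $j$. ∎

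### D. One Schedule for All Scores

The schedules above are tuned using bounds on the score. Our main result needs no such information.

**Theorem 3.** *Run stages $M=1,2,\dots$ in order. Stage $M$ consists of $M^2$ cycles. Each cycle is a sweep with step $2\pi/M$ followed by a sweep with step $-2\pi/M$, and each of its legs has duration $M^3$.*

*For every $C^2$ monotonic score and all gains, there are $C,\delta>0$ such that*
$$|z(t)|\le C\exp(-t^{2/7})\,|z(0)|\qquad(t\ge0)$$
*whenever $|z(0)|\le\delta$, for every initial roll angle.*

*Proof.* Let $K=\max|c|$ and $B=e^{4\pi K}$. Since $F$ is $C^2$, the function $c$ is Lipschitz, and Lemma 1 holds with $\delta(\tau)=\tau^{-9}/C_0$.

In stage $M$, write $\Delta=2\pi/M$, $\tau=M^3$ and $\epsilon=(C_0+1)/\tau$. We have $\cos\Delta=1-2\pi^2/M^2+O(M^{-4})$. So there is $M_0\ge2$ such that, for $M\ge M_0$,
$$K\sin\Delta\le\cos\Delta,\qquad\cos\Delta+\epsilon\le e^{-\pi^2/M^2},\qquad 2M\tau^{-7}\operatorname{Lip}(c)\le1/\tau.\tag{9}$$

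Consider a cycle of such a stage that starts at the angle $\varphi_0$ with
$$\|z\|_\tau\le\delta(\tau)/B.\tag{10}$$
Put $c_n=c(\varphi_0+n\Delta)$. As long as the legs start with $\|z\|_\tau\le\delta(\tau)$, each roll adds at most $\tau^{-7}$ to the deviation from the nominal angle, by (7). By (6) and (9), the leg and roll at the nominal angle $\varphi_0+n\Delta$ then multiply $\|z\|_\tau$ by at most
$$\cos\Delta+\epsilon\pm c_n\sin\Delta\le1+K\Delta,$$
where the sign is that of the step. Since $(1+K\Delta)^{2M}\le B$, induction shows that all $2M$ legs do start with $\|z\|_\tau\le\delta(\tau)$.

Each nominal angle occurs once with each sign. The cycle therefore multiplies $\|z\|_\tau$ by at most
$$\prod_{n=0}^{M-1}\big((\cos\Delta+\epsilon)^2-c_n^2\sin^2\Delta\big)\le e^{-2\pi^2/M}.$$
Thus (10) holds for the next cycle, and the whole stage contracts by the factor $e^{-2\pi^2M}$.

Passing to stage $M+1$ increases the norm by a factor at most $(1+1/M)^6$. It decreases the radius in (10) by the factor $(1+1/M)^{27}$. Since $2^{33}e^{-2\pi^2M}<1$ for $M\ge2$, condition (10) holds at the start of the next stage.

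The stages before $M_0$ contain finitely many legs. By Lemma 1, if $|z(0)|$ is small enough, then $|z(t)|\le C|z(0)|$ during those stages and (10) holds at the start of stage $M_0$. Multiplying the stage estimates and using (7), we obtain throughout stage $M$
$$|z(t)|\le CM^{12}e^{-\pi^2M(M-1)}|z(0)|\le Ce^{-2M^2}|z(0)|.$$
Stage $M$ lasts $2M^6$, so it ends by time $2M^7$. Hence $t^{2/7}\le2M^2$ during that stage, which completes the proof. ∎

## V. Examples

### A. Two Range Beams in an Unknown Duct

Let the path be the axis of a straight duct. Suppose the cross-section has polar radius $S(\varphi)$, where $S$ is positive, $C^2$ and $\pi$-periodic. We index $S$ so that $S(\varphi)$ is the distance to the wall in the direction $\mathbf e_2$ when $z=0$.

Mount two range finders in the steering plane at angles $\pm\psi$ from the heading, with $0<\psi<\pi/2$. Let the score be the left range minus the right range. At $z=0$ the beams meet the wall transversally, so this score is $C^2$ nearby. At $q=0$, to first order,
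$$F=-\frac{2}{\sin\psi}\Big(S\,\theta\cot\psi+d-\frac{S'}{S}\,h\Big).$$
The score is monotonic, with $c=-S'/S$. Theorem 3 therefore locally centers the vehicle in every such duct, using the same schedule and any gains.

For an ellipse with semi-axes $S_1>S_2$, the cross-talk angle satisfies $\tan\chi=(S_1^2-S_2^2)/(2S_1S_2)$. It exceeds $45^\circ$ once $S_1/S_2>1+\sqrt2$. Theorem 1 provides every rate between $(S_1-S_2)/(S_1+S_2)$ and $1$.

### B. Failure of Simpler Controllers

Consider the monotonic score
$$F=-\theta-d-2q+2h,\tag{11}$$
which has $c=-2$. With steps of $\pm30^\circ$, the product (5) equals $-1/4$. Lemma 2 then gives every rate in $(1/2,1)$ for long enough legs. Two more obvious designs fail for this score.

**Proposition 1.** *For the score (11) and any gains, $z=0$ is not asymptotically stable under either of the following controllers.*

1. *The law (2) together with continuous rolling at the rate $r=\Omega(F)$, for any $C^1$ function $\Omega$. This includes every constant roll rate.*
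2. *The law (2) without rolling, on a vehicle that also turns toward $\mathbf e_3$ at the rate $\gamma F^\perp$. Here $F^\perp=-q-h+2\theta-2d$ is the score of a second sensor rolled through $90^\circ$.*

*Proof.* Rescale time so that $\beta=1$, and write $k$ for the original ratio $\gamma/\beta$.

For part 1, let $r$ be the rescaled value of $\Omega(0)$. If $r=0$, every state with $\theta=q=0$ and $d=2h$ is an equilibrium.

If $r\ne0$, the linearization of (1) has characteristic polynomial $s^4+p_3s^3+p_2s^2+p_1s+p_0$, where
$$p_3=k,\quad p_2=2r^2-2kr+k,\quad p_1=k(r^2+4r),\quad p_0=r^2(r^2-2kr-k).$$
Suppose no root has positive real part. The Routh–Hurwitz inequalities then hold in their non-strict form, so $p_0\ge0$ and
$$p_1p_2p_3-p_1^2-p_0p_3^2=k^2(4kr-16r^2-6kr^2)\ge0.$$
The second inequality forces $0<r<k/4$, and the first then forces $r>2k$. This is impossible, so the origin is unstable.

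For part 2, put $\xi=d+ih$. The linearization is
$$\ddot\xi+k(1-2i)\dot\xi+k(1+2i)\xi=0.$$
The reciprocals of its two characteristic roots sum to $(3+4i)/5$. Hence one root has positive real part. ∎

## VI. Discussion & Future Work

For a straight path in a uniform environment, the monotonicity conditions of [1] remain sufficient for local path-following in three dimensions with a single score. The added ingredient is a roll schedule that leaves each roll angle in both directions, so that the unknown cross-talk cancels as in (5). Strong cross-talk costs rolls. Since $1-\tan(\chi/2)\sim\cos\chi$ as $\chi\to\pi/2$, the best worst-case asymptotic rate corresponds to about $1/\cos\chi$ rolls for each reduction of the error by a factor $e$.

The results are theoretical and have several limits. The rate in Theorem 1 is counted per roll, not per unit distance, and its lower bound does not cover steps chosen from past measurements. The estimate in Theorem 3 is measured from the start of the schedule. We do not claim a bound that is uniform over starting times, or robustness to persistent disturbances as the legs grow.

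Three questions remain. The first is the optimal rate per unit distance. The second is whether a deterministic schedule can match the uniformity of Theorem 2. The third is how slowly the duct must bend or change shape for the cancellation in (5) to survive.
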